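# Smoothed Online Optimization for Target Tracking: Tight Competitive Ratios on Every Compact Convex Domain

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to an absolute constant, the optimal competitive ratio of *Smoothed Online Optimization for Target Tracking* (SOOTT), a problem due to Zeynali et al. The answer is a closed formula in the window length, the two cost weights and the two curvature bounds. It holds for all parameter values, in every dimension, and on every compact convex action set that contains the starting point and at least one other point. A deterministic algorithm, MAST, attains it, and no randomized algorithm improves on it by more than a constant factor. The previous guarantee requires the adversarial cost to be sufficiently curved, and even then it can exceed the optimum by an unbounded factor. We also find the optimal order for costs that are neither convex nor smooth, and show that predictions cannot improve this order for any robust algorithm.

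## 1 Introduction

This paper studies how well an online agent can perform in SOOTT [1]. The agent pays for three things in each round: the gap between the average of its last $w+1$ actions and an announced target, its distance from a second target that stays hidden until it has acted, and its movement. The last two costs have weights $\lambda_1$ and $\lambda_2$. The hidden-target cost is $m$-strongly convex and $\ell$-smooth. The model comes from clusters that divide a fixed capacity between elastic and inelastic jobs, so the action set is bounded.

Throughout, we write
$$n=w+1,\qquad a=\frac{\lambda_1m}{2},\qquad L=\frac{\lambda_1\ell}{2},\qquad \lambda=\lambda_2,\qquad \sigma=\lambda+\frac1{n^2}.$$

The best guarantee we know of is that of the algorithm BEST. Theorems 3.1 and 3.2 of [1] together give
$$\mathrm{CR}(\mathrm{BEST})\le\left(1+\frac{\lambda+w^2/n^2}{a-\frac{w-1}{w+1}}\right)\left(1+\frac La\cdot\frac{(a+\sigma)^2+L(1+\lambda)}{\sigma(a+\sigma)}\right)\quad\text{if } a>\frac{w-1}{w+1}.\tag{1}$$
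No lower bound for general algorithms accompanies (1). Optimal ratios are known for one-step memory with visible costs [2, 3] and for unconstrained linear-quadratic control [4, 5]. These results do not settle SOOTT, where the action constraint alone can raise the optimal ratio by an unbounded factor (Section 5). Appendix A discusses related work further.

**Main contributions.** Define
$$\nu=a+\frac{\lambda}{n^2},\qquad \mu=a+\min\Big\{1,\frac{\sqrt{a+\lambda}}{n}\Big\},\qquad K=\min\Big\{n,\ \frac1{\sqrt a},\ n\sqrt{\frac a\lambda}\Big\}.$$
We prove that, for $w\ge1$, the optimal competitive ratio is within absolute constant factors of
$$\boxed{\ \mathcal R=1+\frac{\log(2+K)}{\sqrt\nu}+\frac{L+1/n}{\lambda+1/n^2}+\frac{L+\sqrt{L\lambda}}{\mu+\sqrt{\mu\lambda}}\ }\tag{2}$$
The simpler case $w=0$ is settled in Appendix B.5.

*Competitive analysis.* MAST is $O(\mathcal R)$-competitive with no condition on the parameters (Theorem 3.1). A matching lower bound holds on each admissible domain, even for randomized algorithms (Theorem 3.2). For instance, when $a=L=1$ and $\lambda\ge1$, the bound (1) has order $w\lambda$, while $\mathcal R=\Theta(1)$.

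*Nonconvex and nonsmooth costs.* The conclusion of [1] asks for algorithms that relax convexity and smoothness. For arbitrary costs lying between two quadratics, we show that the optimal ratio is $\Theta(\mathcal R+\ell/m)$ (Theorem 3.3).

*Learning-augmented analysis.* An algorithm with a finite ratio under arbitrary predictions has ratio $\Omega(\mathcal R)$ even under perfect predictions (Theorem 4.1).

*Technical novelty.* The main ingredients are two sharp inequalities for sequences whose values, increments and window averages are all small (Lemmas B.2 and B.3). Arranged in rows of length $n$, the partial sums of such a sequence behave like a potential on a two-dimensional lattice. This produces the logarithm in (2). The lower bound combines the extremal sequences with a move to the boundary of the domain, where the agent cannot repair its window average.

## 2 Problem Formulation

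**Model and problem statement.** In round $t=1,\dots,T$, the agent sees $\tau_t\in\mathbb R^d$ and $f_t:\mathbb R^d\to\mathbb R_{\ge0}$. It chooses $x_t\in\mathbb D$ and then learns $u_t\in\mathbb R^d$. Let $S$ be the shift, $(Sx)_t=x_{t-1}$, and set
$$\Delta=1-S,\qquad A_j=\frac1j\sum_{i=0}^{j-1}S^i,\qquad M=A_n.$$
We use $|\cdot|$ for the Euclidean norm and write $\|v\|_t^2=\sum_{s\le t}|v_s|^2$. With $F_t(x)=\lambda_1f_t(x-u_t)$ and $\lambda_1,\lambda_2>0$, the total cost is
$$\mathrm{Cost}(x)=\|Mx-\tau\|_T^2+\sum_{t=1}^TF_t(x_t)+\lambda\|\Delta x\|_T^2.$$

**Assumption 1 (Domain and initialization).** The set $\mathbb D\subset\mathbb R^d$ is compact and convex, contains $0$, and has at least two points. All actions and targets are $0$ for $t\le0$.

**Assumption 2 (Adversarial costs).** Each $f_t$ is minimized at $0$, is $m$-strongly convex, and is $\ell$-smooth, where $0<m\le\ell$.

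Convexity of $\mathbb D$ is not stated in [1], but (1) fails without it. On $\mathbb D=\{0,1\}$ with $\lambda$ large and $u_t=\tau_t=1$, BEST never leaves $0$. We assume $w\ge1$ except in Appendix B.5.

**Challenges.** A zero-mean oscillation of period $n$ is invisible to the tracking cost. The offline solution can therefore cheaply build a history that differs greatly from the agent's. Once it stops oscillating, the difference appears in the window average. The agent may be unable to cancel this difference without leaving $\mathbb D$.

**Competitive analysis.** The ratio $\mathrm{CR}(\mathrm{ALG})$ is the least $c$ such that $\mathbb E\,\mathrm{Cost}(\mathrm{ALG})\le c\cdot\mathrm{OPT}$ on every instance fixed in advance. Here $\mathrm{OPT}=\inf_{y\in\mathbb D^T}\mathrm{Cost}(y)$. The symbols $\lesssim$, $\gtrsim$, $O$, $\Omega$ and $\Theta$ hide absolute constants only.

## 3 Robust Online Algorithms for SOOTT

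### 3.1 MAST: An Order-Optimal Algorithm

**M**inimax-**A**nchored **S**moothed **T**racking (MAST) chooses anchors $z_t\in\mathbb D$ and plays their exponential average $x=Gz$, defined by
$$(Gz)_t=(1-\gamma)(Gz)_{t-1}+\gamma z_t,\qquad (Gz)_0=0,\qquad \frac{1-\gamma}{\gamma}=\sqrt{\frac{\lambda}{2+2L}}.$$

It uses convex models $\underline F_t\le F_t\le\overline F_t$. Under Assumption 2, both models equal $F_t$. They differ only in Section 3.3. For $y\in\mathbb D^t$, define
$$J_t(y)=\sum_{s=1}^{t-1}\underline F_s(y_s)+\|My-\tau\|_t^2+\lambda\|\Delta y\|_t^2,$$
$$\widetilde J_t(y)=\sum_{s=1}^{t-1}\overline F_s(y_s)+\|My-\tau\|_t^2+\lambda\|\Delta Gy\|_t^2.$$
Neither function depends on $u_t$.

A discrepancy $e$ between two histories has the energies
$$E_t(e)=a\|e\|_t^2+\|Me\|_t^2+\lambda\|\Delta e\|_t^2,\qquad E_t^-(e)=E_t(e)-a|e_t|^2.$$
Note that $E_{t-1}\le E_t^-\le E_t$. The discrepancy also causes costs that have not yet been charged. Extending $(e_1,\dots,e_t)$ by zeros, we measure them by
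$$Q_t(e)=L|e_t|^2+\sum_{s>t}\Big(|(Me)_s|^2+\lambda|(\Delta Ge)_s|^2\Big).$$

The parameter $\rho$ of MAST is any number such that $Q_t\le\rho E_t^-$ for all $t$. By Lemma B.4, we may take $\rho=C_0\mathcal R$ for an absolute constant $C_0$. Finally, for $z,y\in\mathbb D^t$, let
$$\Phi_t(z,y)=\widetilde J_t(z)+2Q_t(z-y)-2\widetilde J_t(y)-2\rho J_t(y).$$

> **Algorithm 1: MAST, round $t$**
>
> **Data:** $\tau_{1:t}$, $f_{1:t-1}$, $u_{1:t-1}$, anchors $z_{1:t-1}$, action $x_{t-1}$.
>
> 1. Choose $z_t\in\mathbb D$ to minimize $\max_{y\in\mathbb D^t}\Phi_t(z_{1:t},y)$.
> 2. Set $x_t\leftarrow(1-\gamma)x_{t-1}+\gamma z_t$.
>
> **Output:** $x_t$.

Line 1 is a convex–concave saddle-point problem. Line 2 stays in $\mathbb D$ by convexity.

**Theorem 3.1.** *Under Assumptions 1 and 2, $\mathrm{CR}(\mathrm{MAST})\le4(1+\rho)$. In particular, $\rho=C_0\mathcal R$ gives $\mathrm{CR}(\mathrm{MAST})\lesssim\mathcal R$.*

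The proof is in Appendix B.1. Against a fixed comparator $y$, copying its action by setting $z_t=y_t$ is feasible and does not increase $\Phi$. The minimax theorem then supplies one anchor that works against all comparators. Averaging the anchors loses at most a factor of two.

### 3.2 A Matching Lower Bound on Every Domain

**Theorem 3.2.** *Fix any $\mathbb D$ satisfying Assumption 1. Every randomized online algorithm has competitive ratio $\gtrsim\mathcal R$. This remains true if each $f_t$ is either $\frac m2|\cdot|^2$ or $\frac\ell2|\cdot|^2$, all targets lie in $\mathbb D$, and the algorithm is allowed an additive constant.*

The proof is in Appendix B.2. The targets stay still for a long time, which forces a competitive agent to stay still too. Meanwhile, the offline solution cheaply prepares for a rare change. Three kinds of preparation give the three nonconstant terms of (2).

### 3.3 Costs That Are Neither Convex nor Smooth

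**Theorem 3.3.** *Replace Assumption 2 by the conditions $f_t(0)\ge0$ and*
$$\frac m2|v|^2\le f_t(v)-f_t(0)\le\frac\ell2|v|^2\qquad\text{for all }v\in\mathbb R^d.$$
*On every domain satisfying Assumption 1, the optimal deterministic and randomized competitive ratios are $\Theta(\mathcal R+\ell/m)$.*

The proof, in Appendix B.3, runs MAST with the two bounding quadratics as its models.

## 4 Learning-Augmented Algorithms for SOOTT

Suppose that the agent receives a prediction $\hat u_t$ of $u_t$ before it acts.

**Theorem 4.1.** *Under Assumptions 1 and 2, suppose that a randomized algorithm has a finite competitive ratio over all instances and all predictions. Then its ratio over instances with $\hat u_t=u_t$ for all $t$ is $\gtrsim\mathcal R$.*

The proof is in Appendix B.4. Thus MAST, which ignores predictions, has order-optimal worst-case consistency and robustness relative to OPT among all robust algorithms. As in [1], robustness here allows no additive constant.

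**Remark 4.1.** This conflicts with the consistency bound stated for CoRT in Theorem 4.4 of the arXiv version of [1]. For $m=\ell$, and with $\psi(\theta)\to1$, that bound tends to $1+\frac a\sigma\cdot\frac{\lambda}{a+\sigma}$ as $\theta\to\infty$. A one-round instance shows that this limit is too small. Take $\tau_1=0$, $f_1=\frac m2|\cdot|^2$ and $\hat u_1=u_1\in\mathbb D\setminus\{0\}$. CoRT starts with radius $D_1=0$, so it plays $0$ for every $\theta$. Its cost is then $1+a/\sigma$ times that of the informed greedy benchmark IGA.

## 5 Case Study: Four Parameter Regimes

The table evaluates (1) and (2).

| Regime | Bound (1) | Optimal ratio |
|---|---|---|
| $w=12$, $\lambda=1$, $a=L\le1/2$ | does not apply | $\Theta(1)$ |
| $a=L=1$, $\lambda\ge1$ | $\Theta(w\lambda)$ | $\Theta(1)$ |
| $a=2$, $\lambda=1$, $L\ge2$ | $\Theta(L^2)$ | $\Theta(L)$ |
| $a=L\le1/4$, $\lambda=1$, $w\ge1/a$ | does not apply | $\Theta\big(a^{-1/2}\log(1/a)\big)$ |

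**A better analysis of BEST would not suffice.** In the second regime, take $\mathbb D=[0,1]$, $\lambda\ge4$, $T=\lfloor\lambda/4\rfloor$, $u_t=t/T$, $\tau=Mu$ and $F_t(x)=(x-u_t)^2$. Following $u$ costs $\lambda/T$.

Each action of IGA or BEST minimizes over $\mathbb D$ a $4$-Lipschitz function plus $\lambda$ times the squared distance to IGA's previous action. It therefore lies within $2/\lambda$ of that action. Hence BEST plays $x_t\le2t/\lambda\le u_t/2$ and pays at least $T/12$. Its ratio is $\Omega(\lambda)$.

**The constraint changes the answer.** Let $w=1$ and $a=L=\lambda=\varepsilon^2\le1$. On every admissible domain, the optimal ratio is $\Theta(1/\varepsilon)$. On $\mathbb R^d$, consider instead the rule
$$x_t=(1-\varepsilon)(2\tau_t-x_{t-1})+\varepsilon u_{t-1}.$$
For any comparator $y$, the error $e=x-y$ satisfies $e+(1-\varepsilon)Se=\zeta$, where
$$\zeta=2(1-\varepsilon)(\tau-My)+\varepsilon S(u-y)-\varepsilon\Delta y.$$
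Thus $\varepsilon\|e\|_T\le\|\zeta\|_T$. Since $2Me=\zeta+\varepsilon Se$, also $\|Me\|_T\le\|\zeta\|_T$. As $\|\zeta\|_T^2\lesssim\mathrm{Cost}(y)$, we get $\mathrm{Cost}(x)\le2\,\mathrm{Cost}(y)+2E_T(e)\lesssim\mathrm{Cost}(y)$. The unconstrained ratio is therefore $O(1)$.

## 6 Concluding Remarks

Formula (2) gives the competitive ratio of SOOTT up to absolute constants, whatever the shape and dimension of the domain. We have not optimized these constants, so (1) may be numerically smaller where it already has the right order. MAST also needs more computation than BEST, since round $t$ involves $O(td)$ variables. Finding the exact ratio on a given domain, and an equally competitive rule with a cheaper update, are natural next questions.

## A Additional Literature Review

**Online convex optimization.** For squared movement and costs seen before acting, Goel et al. [2] found the optimal ratio under strong convexity. He et al. [3] found it for convex costs with quadratic growth, improving on [9]. These models have no window term.

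Shi et al. [6] allow longer memory and a hidden minimizer, and Pan et al. [7] allow longer delays. Their linear memory cost is a single squared form. Their bounds depend on the sum of its coefficient norms, which is $w$ for a normalized window, and so do not capture the cancellations behind (2).

Without a window term, Senapati and Vaze [8] prove an $\Omega(\ell/\sqrt m)$ lower bound for hidden costs. Our lower bound inherits from [2, 8] the idea of a quiet period with low curvature followed by a jump with high curvature. It adds the periodic multiscale preparation and the use of the boundary.

**Competitive and robust control.** The works [4, 5] construct ratio-optimal controllers for unconstrained systems with known quadratic costs. The latter uses Nehari's theorem [12], and our condition $Q_t\le\rho E_t^-$ is a past-to-future gain bound of the same kind. Playing against the worst history consistent with the observations is the idea behind work functions [10] and minimax estimation [11]. Line 1 of MAST adapts that idea.

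**Analytic tools.** The dyadic splitting in Lemma B.3 follows the usual approach to borderline Sobolev inequalities, as in [13]. The matching test sequence imitates the logarithmic potential of a planar resistor network [14].

## B Proofs of Theoretical Results

We first prove the inequalities that bound $\rho$. Put
$$P=\mu+\sqrt{\mu\lambda},\qquad W=1+\frac{\log(2+K)}{\sqrt\nu}.$$
In Lemmas B.1–B.3, sequences take values in $\mathbb R^d$ and vanish at all sufficiently negative indices. We use
$$\|Mv\|_t\le\|v\|_t,\qquad |(Mv)_t|^2\le\|v\|_t^2/n,\qquad 1-S^n=n\Delta M.$$

A *scale* is a number $j\in\{1,2,4,\dots\}$ with $j<n$. For a scale $j$, let $j'=\min\{2j,n\}$. Define the filters
$$\phi_j=A_j^2(2-A_j^2)=1-(1-A_j^2)^2,\qquad \psi_j=\phi_j-\phi_{j'}.$$
Since $\phi_1=1$, summing over scales gives
$$1=\phi_n+\sum_j\psi_j.\tag{3}$$
For a fixed time $t$, write
$$[v]^2=\sum_{r\ge0}|v_{t-rn}|^2,\qquad \Lambda_j(v)^2=\frac1j\sum_{r\ge0}\Big(\sum_{i=0}^{8j-1}|v_{t-rn-i}|\Big)^2.$$

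**Lemma B.1 (Dyadic filters).**

(a) $|v_t|^2\le2\|v\|_t\|\Delta v\|_t$ and $|v_t|^2\le2[v]\,[(1-S^n)v]$.

(b) For $k\in\{-2,-1,0,1\}$, the operator $\Delta^k\psi_j$ is a polynomial in $S$, and $[\Delta^k\psi_jv]\lesssim j^{-1/2-k}\Lambda_j(v)$.

(c) $\sum_j\Lambda_j(v)^2\lesssim\|v\|_t^2$.

(d) $|(\phi_nv)_t|^2\le9\|Mv\|_t^2/n$.

*Proof.* For (a), telescope $|v_t|^2$ with step $1$ or $n$ and apply Cauchy–Schwarz.

For (b), it suffices to show that $\Delta^k\psi_j$ has degree below $8j$ and coefficients $O(j^{-1-k})$. The coefficients of $A_j$ equal $1/j$ and sum to one, and $\Delta A_j^2=(1-S^j)A_j/j$. The first formula for $\phi_j$ therefore gives the cases $k=0,1$.

Next, $1-A_j^2=\Delta\Gamma_j$, where $\Gamma_j$ has degree below $2j$. Its coefficients are tail sums of those of $A_j^2$, so they lie in $[0,1]$. Dividing $(1-A_j^2)^2$ by $\Delta$ and by $\Delta^2$ gives $\Gamma_j(1-A_j^2)$ and $\Gamma_j^2$. Their coefficients are at most $2$ and $2j$ in absolute value. The same argument applies to $j'$, which gives the cases $k=-1,-2$.

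Part (c) is a Hardy-type inequality. Cauchy–Schwarz with weights $\sqrt{i+1}$ gives
$$\Lambda_j(v)^2\lesssim\sum_{r\ge0}\sum_{i<8j}\sqrt{\frac{i+1}{j}}\,|v_{t-rn-i}|^2.$$
For fixed $i$, the sum of $\sqrt{(i+1)/j}$ over scales with $8j>i$ is $O(1)$. Each index has at most eight representations $t-rn-i$ with $0\le i<8n$. This proves (c).

For (d), write $\phi_nv=M\big((2-M^2)Mv\big)$ and use $\|(2-M^2)Mv\|_t\le3\|Mv\|_t$. ∎

**Lemma B.2 (Point inequality).** $|e_t|^2\lesssim E_t(e)/P$.

*Proof.* Normalize $E_t(e)=1$. Then
$$\|e\|_t\le a^{-1/2},\qquad\|Me\|_t\le1,\qquad\|\Delta e\|_t\le\lambda^{-1/2}.\tag{4}$$
Let $b=\min\{1,\sqrt\lambda/n\}$. If $a\le\lambda$, then $\mu\le a+\sqrt2\,b$. If $a>\lambda$, then $P\le2\mu\le2a+2\sqrt{2a}/n$. In both cases,
$$P\lesssim a+\sqrt{a\lambda}+\sqrt a/n+\big(b+\sqrt{b\lambda}\big).$$
By (4) and Lemma B.1(a), $|e_t|^2$ is at most each of $1/a$, $2/\sqrt{a\lambda}$ and $4n/\sqrt a$. It remains to show that $|e_t|^2\lesssim1/(b+\sqrt{b\lambda})$.

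Suppose that $\lambda\ge n^2$, so $b=1$. The claim follows from
$$|(Me)_t|^2\le2\|Me\|_t\|M\Delta e\|_t\le\frac2{\sqrt\lambda},\qquad |e_t-(Me)_t|^2\le n\|\Delta e\|_t^2\le\frac1{\sqrt\lambda}.$$

Suppose that $\lambda<n^2$, so $b=\sqrt\lambda/n$. Lemma B.1(a)–(c) gives
$$|(\psi_je)_t|^2\le[\psi_je]^2=[(\Delta^{-1}\psi_j)\Delta e]^2\lesssim\frac j\lambda,$$
$$|(\psi_je)_t|^2\le2[\psi_je]\,[n\Delta\psi_jMe]\lesssim\sqrt{\frac j\lambda}\cdot\frac{n}{j^{3/2}}=\frac1{jb}.$$
The second bound alone yields $(\sum_j|(\psi_je)_t|)^2\lesssim1/b$, by a geometric series. Using the first for $j\le\sqrt{\lambda/b}$ and the second for larger $j$ bounds the same square by $O(1/\sqrt{b\lambda})$. Finally, $|(\phi_ne)_t|^2\le9/n$ and $b+\sqrt{b\lambda}\le2n$. Now apply (3). ∎

**Lemma B.3 (Window inequality).** For $0\le i\le n$,
$$\Big|\frac1n\sum_{r=0}^{i-1}e_{t-r}\Big|^2\lesssim\frac Wn\,E_t(e).$$

*Proof.* Normalize $E_t(e)=1$ and let $p_s=\frac1n\sum_{r\le s}e_r$. Then $n\Delta p=e$ and $(1-S^n)p=Me$. By (3), the vector to be bounded is
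$$p_t-p_{t-i}=\frac1n\sum_{r=0}^{i-1}(\phi_ne)_{t-r}+\sum_j\big((\psi_jp)_t-(\psi_jp)_{t-i}\big).$$
The first term has squared norm at most $9/n$ by Lemma B.1(d). Put $\omega_j=|(\psi_jp)_t|$. It suffices to derive $(\sum_j\omega_j)^2\lesssim W/n$ from (4), since (4) also holds at time $t-i$.

Lemma B.1(b) gives
$$[\psi_jp]\lesssim\frac1n\min\big\{j^{1/2}\Lambda_j(e),\ j^{3/2}\Lambda_j(\Delta e)\big\},\qquad[(1-S^n)\psi_jp]\lesssim j^{-1/2}\Lambda_j(Me).$$
Together with (4) and Lemma B.1(c), these imply
$$\omega_j^2\lesssim\frac{j}{n^2a},\qquad \omega_j^2\lesssim\frac{j}{n\sqrt\lambda},\qquad\sum_j\omega_j^2\lesssim\frac1n\sum_j\Lambda_j(e)\Lambda_j(Me)\lesssim\frac1{n\sqrt a}.\tag{5}$$
The first bound uses $\omega_j\le[\psi_jp]$, and the other two use Lemma B.1(a).

If $\lambda/n^2\ge a$, the second bound gives $(\sum_j\omega_j)^2\lesssim1/\sqrt\lambda\lesssim1/(n\sqrt\nu)$.

Otherwise $\nu<2a$, and we split the scales into three groups.

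- Over scales $j\le n\sqrt a$, the squared sum is $O(1/(n\sqrt a))$ by the first bound in (5).
- Over scales $j\le\sqrt{\lambda/a}$, the same holds by the second bound.
- The remaining scales lie in $[n/K,n)$, because $n/K=\max\{1,n\sqrt a,\sqrt{\lambda/a}\}$. There are $O(\log(2+K))$ of them. By Cauchy–Schwarz and the third bound, their squared sum is $O(\log(2+K)/(n\sqrt a))$. ∎

**Lemma B.4.** There is an absolute constant $C_0$ such that $Q_t\le C_0\mathcal R\,E_t^-$ for all $t$.

*Proof.* Summing the geometric tail of $Ge$ gives
$$Q_t(e)=L|e_t|^2+\sum_{i=1}^{n-1}\Big|\frac1n\sum_{r=0}^{i-1}e_{t-r}\Big|^2+\frac{\lambda\gamma}{2-\gamma}|(Ge)_t|^2.$$
We have both $e_t=e_{t-1}+(\Delta e)_t$ and $e_t=e_{t-n}+n(\Delta Me)_t$. Lemma B.2 at earlier times, together with $\min\{1/\lambda,n^2\}\le2/\sigma$, therefore gives
$$\max_{s\le t}|e_s|^2\lesssim\Big(\frac1P+\frac1\sigma\Big)E_t^-(e).$$
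The same bound holds for $|(Ge)_t|^2$. In each partial sum, separate $e_t/n$ and apply Lemma B.3 at time $t-1$ to the rest. This yields
$$Q_t(e)\lesssim\Big(W+\Big(L+\frac1n+\lambda\gamma\Big)\Big(\frac1P+\frac1\sigma\Big)\Big)E_t^-(e).$$

The terms $W$, $(L+1/n)/\sigma$ and $L/P$ are at most $\mathcal R$, and $\lambda\gamma/\sigma\le1$. The definition of $\mu$ gives $\mu\ge\min\{1,\nu\}$ and $n\mu\ge\min\{1,\sqrt\nu\}$. Also $\lambda\gamma\le\sqrt{2\lambda(1+L)}$. Hence the two remaining terms satisfy
$$\frac1{nP}\le\frac1{n\mu}\lesssim W,\qquad \frac{\lambda\gamma}{P}\lesssim\frac{\sqrt{L\lambda}}P+\frac1{\sqrt\mu}\lesssim\mathcal R.\qquad∎$$

### B.1 Proof of Theorem 3.1

We prove a slightly more general statement. Suppose that

- $0\le\underline F_t\le F_t\le\overline F_t\le\kappa F_t$ for some $\kappa\ge1$,
- $\underline F_t-a|\cdot|^2$ is convex, and
- $\overline F_t$ is convex and $2L$-smooth.

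We show that
$$\mathrm{CR}(\mathrm{MAST})\le4(\kappa+\rho).\tag{6}$$
Theorem 3.1 is the case $\kappa=1$.

A nonnegative $2L$-smooth function satisfies $|\nabla\overline F_t|^2\le4L\overline F_t$. As in [6, Lemma 4], it follows that
$$\overline F_t(v)\le2\overline F_t(v')+2L|v-v'|^2.\tag{7}$$

**The invariant.** We show by induction that $\max_{y\in\mathbb D^t}\Phi_t(z,y)\le0$, starting from $\Phi_0=0$.

The function $\Phi_t$ is continuous and is convex in $z_t$. It is concave in $y$, because each of
$$\widetilde J_t(y),\qquad J_t(y)-E_t^-(y),\qquad\rho E_t^-(y)-Q_t(z-y)$$
is convex in $y$. For the last function this is exactly the condition on $\rho$.

The minimax theorem [15] states that $\min\max=\max\min$ for a continuous convex–concave function on a product of compact convex sets. It is therefore enough to find, for each $y\in\mathbb D^t$, some $z_t\in\mathbb D$ with $\Phi_t(z,y)\le0$.

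Take $z_t=y_t$ and let $e=z-y$. Since $e_t=0$,
$$Q_{t-1}(e)-Q_t(e)=L|e_{t-1}|^2+|(Me)_t|^2+\lambda|(\Delta Ge)_t|^2.$$
With the convention $\overline F_0=0$, we also have
$$\widetilde J_t(z)-\widetilde J_{t-1}(z)=\overline F_{t-1}(z_{t-1})+|(Mz)_t-\tau_t|^2+\lambda|(\Delta Gz)_t|^2.$$
By (7) and $|v+v'|^2\le2|v|^2+2|v'|^2$, this is at most
$$2\big(\widetilde J_t(y)-\widetilde J_{t-1}(y)\big)+2\big(Q_{t-1}(e)-Q_t(e)\big).$$
Since $J_t(y)\ge J_{t-1}(y)$, we obtain $\Phi_t(z,y)\le\Phi_{t-1}(z,y)\le0$. This completes the induction.

**The cost of the anchors.** Fix $y\in\mathbb D^T$. The invariant, (7) and $Q_T(z-y)\ge L|z_T-y_T|^2$ give
$$\widetilde J_T(z)+\overline F_T(z_T)\le2\big(\widetilde J_T(y)+\overline F_T(y_T)\big)+2\rho J_T(y)\le2(\kappa+\rho)\,\mathrm{Cost}(y).$$
The last step uses $\|\Delta Gy\|_T=\|G\Delta y\|_T\le\|\Delta y\|_T$. This holds because $G$ is a causal convolution with nonnegative weights that sum to one.

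**The cost of the actions.** For $x=Gz$ we have $z-x=\frac{1-\gamma}\gamma\Delta x$. Thus $(2+2L)\|z-x\|_T^2=\lambda\|\Delta x\|_T^2$. Using (7) again,
$$\begin{aligned}\mathrm{Cost}(x)&\le2\|Mz-\tau\|_T^2+2\sum_{t=1}^T\overline F_t(z_t)+(2+2L)\|z-x\|_T^2+\lambda\|\Delta x\|_T^2\\&=2\big(\widetilde J_T(z)+\overline F_T(z_T)\big).\end{aligned}$$
This proves (6). ∎

### B.2 Proof of Theorem 3.2

**Step 1: Reduction to scalar patterns.** A *pattern* is a nonconstant real sequence $y\le0$ that equals some constant $-B$ in the far past and is constant in the far future. With $e=y+B$, define
$$U=E_0^-(e)+\lambda\sum_{s>0}(\Delta y)_s^2,$$
$$V_H=\inf_x\Big\{L\sum_{s=0}^H(y_s-x_s)^2+\sum_{s=1}^H\Big((M(y-x))_s^2+\lambda(\Delta x)_s^2\Big)\Big\}.$$
The infimum is over real sequences $x\le0$ with $x_s=-B$ for $s\le0$. Let $V=\sup_HV_H$. We claim that every algorithm has ratio at least $V/U$.

Choose $o,o'\in\mathbb D$ at maximum distance and let $\xi=(o-o')/|o-o'|$. Then $\langle x-o,\xi\rangle\le0$ for all $x\in\mathbb D$. Write $\iota(v)=o+v\xi$. Scaling a pattern does not change $V/U$, so we may assume that every $\iota(y_s)$ lies on the segment $[o',o]$. Put $c=\iota(-B)$.

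Fix $H$, $q\in(0,1)$ and $\varepsilon>0$. A *phase* is built as follows.

A reference path moves from its current position to $c$ in equal steps, small enough that its total switching cost is at most $\varepsilon$. It then rests at $c$. Number the rounds so that the rest ends in round $0$. The rest is long enough to contain rounds $-n,\dots,0$ and every round $s\le0$ with $e_s\ne0$. Before round $0$, the target $u$ equals the path and $f=\frac m2|\cdot|^2$. Through round $0$, the target $\tau$ is the window average of the path. In rounds $0,\dots,H$ we use $f=\frac\ell2|\cdot|^2$ and one of two branches.

- *Quiet branch, with probability $1-q$.* The path and both targets remain at $c$. The reference path pays at most $\varepsilon$ in the phase.
- *Active branch, with probability $q$.* Set $u_s=\iota(y_s)$ for $0\le s\le H$, and $\tau_s=\iota((My)_s)$ for $1\le s\le H$. From the start of the rest, replace the reference path by $\iota(y)$, leaving earlier targets unchanged. The new path pays at most $\varepsilon+U$ in the phase.

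Let $x$ be the algorithm's actions and put $\delta^2=\sum_{-n<s\le0}|x_s-c|^2$. These actions precede the disclosure of $u_0$, so $\delta$ is independent of the branch. On the quiet branch, the algorithm pays at least $a\delta^2$. On the active branch, it pays at least
$$\big(\sqrt{V_H}-C\delta\big)_+^2,\tag{8}$$
where $C$ depends only on $n$, $L$ and $\lambda$.

To see (8), replace each action by its coordinate $\langle x_s-o,\xi\rangle\le0$, which does not increase any cost term. Then reset the coordinates in rounds $-n<s\le0$ to $-B$. By the triangle inequality, this changes the square root of the expression defining $V_H$ by at most $C\delta$.

Given $\delta_0>0$, choose $q$ with $(1-q)a\delta_0^2\ge qV_H$. Whether $\delta\ge\delta_0$ or $\delta<\delta_0$, the algorithm's expected cost in the phase is at least $q(\sqrt{V_H}-C\delta_0)_+^2$. The reference path's expected cost is at most $\varepsilon+qU$. Repeating independent phases makes any additive constant negligible. Letting $\varepsilon\to0$, then $\delta_0\to0$, and taking the supremum over $H$ proves the claim.

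**Step 2: Step patterns and the term $(L+1/n)/\sigma$.** Take any finitely supported $(e_s)_{s\le0}$ with $e_0=1$. Extend it by $e_s=1$ for $s>0$, and let $B=\max_se_s$ and $y=e-B$. Then $U=E_0^-(e)$.

For any $x$ allowed in $V_H$, the difference $g=y-x$ has $g_0=1$, and $\Delta g=-\Delta x$ at positive times. The objective is thus at least $L$. If $|g_s|\ge1/2$ for all $0\le s\le H$, it is at least $LH/4$. Otherwise, telescoping gives
$$\frac34\le2\Big(\sum_{s=0}^Hg_s^2\Big)^{1/2}\Big(\sum_{s=1}^H(\Delta g)_s^2\Big)^{1/2},$$
so the objective is at least $\frac34\sqrt{L\lambda}$. Taking $H$ large, we obtain
$$V\gtrsim L+\sqrt{L\lambda}.\tag{9}$$

Now choose $e_s=0$ for $s<0$. Then $U=\sigma$, and $y_s=0$ for $s\ge0$. The constraint $x\le0$ forces $g\ge0$, so $(Mg)_s\ge1/n$ for $1\le s<n$. Hence $V\ge L+(n-1)/n^2$, and $V/U\gtrsim(L+1/n)/\sigma$.

**Step 3: Bump trains.** Let $\beta(v)=(1-v^2)_+^2$. For real numbers $1\le j\le n/2$ and $N\ge1$, define
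$$p^{j,N}_s=\sum_{r\ge0}\Big(1-\frac rN\Big)_+\beta\Big(\frac{s+rn}j\Big),\qquad e^{j,N}=n\Delta p^{j,N}.$$
The bumps do not overlap, $|\beta'|\le2$, and $\beta'$ is $8$-Lipschitz. Also $Me^{j,N}=(1-S^n)p^{j,N}$, and successive bump heights differ by at most $1/N$. On $s\le0$ we therefore have
$$|e^{j,N}_s|\le\frac{2n}j,\qquad|(\Delta e^{j,N})_s|\le\frac{8n}{j^2},\qquad|(Me^{j,N})_s|\le\frac1N.\tag{10}$$
On $s\le0$, all three sequences vanish outside a set of $O(jN)$ indices. Moreover, $p_0^{j,N}=1$.

**Step 4: The term $(L+\sqrt{L\lambda})/P$.** By (9), it suffices to find $e$ with $e_0=1$ and $E_0(e)\lesssim P$. Let $j=\lceil\sqrt{\lambda/\mu}\,\rceil$. Then $\mu j\le P$ and $\lambda/j^2\le\mu$.

If $\mu\ge1/16$, take $e_s=(1+s/j)_+$ for $s\le0$. Its energy is at most $(a+1)j+\lambda/j\lesssim\mu j$.

If $\mu<1/16$, then $\mu=a+\sqrt{a+\lambda}/n$. Thus $\sqrt{\lambda/\mu}\le n\sqrt\mu<n/4$, which gives $j\le n/2$ because $n\ge2$. Put
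$$\alpha=a+\frac\lambda{j^2},\qquad N=1+\frac{j}{n\sqrt\alpha},\qquad e=\frac jn\,e^{j,N}.$$
We have $\alpha\le2\mu$. Since $a\le\mu$, we also have $j^2\alpha\le3(a+\lambda)$. By (10),
$$E_0(e)\lesssim jN\Big(\alpha+\frac{j^2}{n^2N^2}\Big)\le2jN\alpha=2j\Big(\alpha+\frac{j\sqrt\alpha}n\Big)\lesssim j\mu\le P.$$
Finally, $\sum_{-j<s\le0}e_s=j(p_0^{j,N}-p_{-j}^{j,N})=j$, so $e_s\ge1$ for some $s\le0$. Shift that index to $0$ and divide by $e_s$. This does not increase $E_0$.

**Step 5: The term $W$.** If $\nu>1$, then $a\ge1/2$ or $\lambda/n^2>a$. In either case $K\le\sqrt2$ and $W=O(1)$, so the trivial lower bound $1$ suffices.

Assume $\nu\le1$. Let
$$k=1+\lfloor\log_4\max\{1,K\}\rfloor=\Theta(\log(2+K)).$$
For $1\le i\le k$, set $j_i=n2^{-i}$ and $N_i=2^{1-i}/\sqrt\nu$.

These parameters are allowed in Step 3. This is clear for $k=1$. For $k\ge2$ we have $K\ge4$, so $\nu\le2a$ and $2^k\le4^{k-1}\le\min\{n,a^{-1/2}\}$. Hence $j_k\ge1$ and $N_k\ge1$. In all cases $16^{k-1}\le\max\{1,K^2\}\le1+n^2a/\lambda$, so
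$$16^{k-1}\lambda/n^2\le\nu.\tag{11}$$

On $s\le0$, let $p=\frac1k\sum_ip^{j_i,N_i}$ and $e=n\Delta p$. Each bound in (10) grows geometrically in $i$, with ratio at least $2$. At a given index, the sum of the bounds for the nonvanishing terms is thus at most twice the largest one. Its square is at most four times the sum of their squares. Summing over indices and using (11),
$$E_0(e)\lesssim\frac1{k^2}\sum_{i=1}^k\frac{n4^{-i}}{\sqrt\nu}\Big(a4^i+\nu4^i+\frac{\lambda16^i}{n^2}\Big)\lesssim\frac{n\sqrt\nu}k.$$

Let $B=2^{k+2}$, so that $|e_s|\le B$ by (10), and let $h=\lceil n/(4B)\rceil$. Define a pattern that moves to the boundary:
$$y_s=e_s-B\quad(s\le0),\qquad y_s=y_0\,(1-s/h)_+\quad(s>0).$$
Its switching cost after round $0$ is at most $4\lambda B^2/h\le16\lambda B^3/n$. By (11), this is $O(n\nu2^{-k})$. Therefore $U\lesssim n\sqrt\nu/k$. We also have $\sum_{s>0}|y_s|\le B(h-1)\le n/4$.

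Consider an integer $s\in[n/4,3n/4]$. The index $s-n$ is at distance at least $n/4\ge j_i/2$ from every multiple of $n$. Thus $p_{s-n}\le\beta(1/2)=9/16$. For any $x$ allowed in $V_H$, the constraint $x\le0$ gives
$$(M(y-x))_s=p_0-p_{s-n}+\frac1n\sum_{r=1}^s(y_r-x_r)\ge1-\frac9{16}-\frac14=\frac3{16}.$$
There are at least $n/3$ such integers. Hence $V\gtrsim n$ and $V/U\gtrsim k/\sqrt\nu\gtrsim W$.

Steps 2, 4 and 5 cover all terms of (2). ∎

### B.3 Proof of Theorem 3.3

Run MAST with
$$\underline F_t(x)=\lambda_1f_t(0)+a|x-u_t|^2,\qquad\overline F_t(x)=\lambda_1f_t(0)+L|x-u_t|^2.$$
The hypotheses of (6) hold with $\kappa=\ell/m$, which proves the upper bound.

The instances of Theorem 3.2 belong to the present class, so it remains to prove a lower bound of $\ell/m$. Use one round with $\tau_1=0$. Fix a vector $v$, and let $f_1(v)=\frac m2|v|^2$ and $f_1(v')=\frac\ell2|v'|^2$ for $v'\ne v$. Draw $c$ uniformly from $N$ distinct points of $\mathbb D$, and set $u_1=c-v$.

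Playing $c$ costs $a|v|^2+\sigma|c|^2$. Every other action costs at least $L(|v|-\operatorname{diam}\mathbb D)_+^2$. The algorithm plays $c$ with probability at most $1/N$. Letting $|v|$ and $N$ tend to infinity gives the ratio $L/a=\ell/m$. ∎

### B.4 Proof of Theorem 4.1

Use a single phase from Step 1 of Appendix B.2. On both branches, supply the hidden targets of the active branch as predictions. The distribution of $\delta$ is then the same on the two branches.

Let $\Gamma<\infty$ be the algorithm's ratio under arbitrary predictions. The quiet branch has $\mathrm{OPT}\le\varepsilon$, so $a\,\mathbb E\delta^2\le\Gamma\varepsilon$. On the active branch, the predictions are perfect and $\mathrm{OPT}\le U+\varepsilon$. By (8) and Jensen's inequality, the algorithm's expected cost there is at least
$$\Big(\sqrt{V_H}-C\sqrt{\Gamma\varepsilon/a}\Big)_+^2.$$
Letting $\varepsilon\to0$ and taking the supremum over $H$ gives a ratio of at least $V/U$. The patterns of Appendix B.2 complete the proof. ∎

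### B.5 The Case $w=0$

Here $M=1$ and $\sigma=1+\lambda$. Redefine $\mu=1+a$ and keep $P=\mu+\sqrt{\mu\lambda}$. All four theorems then hold with
$$\mathcal R=1+\frac{L}{\sigma}+\frac{L+\sqrt{L\lambda}}{P}.$$

For the upper bound, $E_t(e)=\mu\|e\|_t^2+\lambda\|\Delta e\|_t^2$. Together with $|e_t|^2\le2\|e\|_t\|\Delta e\|_t$, this gives $|e_t|^2\lesssim E_t(e)/P$. The form $Q_t$ has no window terms, so the proof of Lemma B.4 allows
$$\rho\lesssim(L+\lambda\gamma)\Big(\frac1P+\frac1\sigma\Big)\lesssim\mathcal R.$$

For the lower bound, apply (9) to the last pattern of Step 2, which has $U=\sigma$, and to the ramp of Step 4, which has $U\lesssim P$. Step 1 and the arguments of Appendices B.1, B.3 and B.4 are unchanged. ∎
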